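# Subdivision of Simplices Relative to Several Cutting Planes: Small Graphs for Large Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nast showed that an $n$-simplex cut by one hyperplane may need exponentially many simplices in every simplicial partition, and yet has a triangulation that can be read off a graph with $O(n^2)$ arcs. We prove that a short description survives further cuts. Every $n$-polytope with at most $N=n+1+m$ facets, $m\ge1$, has a triangulation without new vertices whose simplices are the paths of an acyclic graph with $N^{O(m^2\log N)}$ arcs. This is quasi-polynomial for fixed $m$. If the simplices may overlap, a circuit of unions and joins of size $N^{O(m)}$ suffices.

Cutting by one hyperplane at a time, as in Nast's finite algorithm for concave minimization, behaves very differently. For $m<n$ it can be forced to generate $2^{m(n-m)}/\binom nm$ simplices, however the cuts and triangulations are selected. Thus the exponent in his worst-case bound is asymptotically exact for $m=o(n)$. We also evaluate $s$-variate simplex splines with $q$ knots, for data in general position, by $q^{O(s\log q)}$ subtraction-free operations on absolute values of determinants.

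**Key words:** Triangulation, simplicial subdivision, concave minimization, branch and bound, worst-case complexity, simplex splines

## 1. Introduction

Simplicial methods for concave minimization treat the problem

$$\min f(x)\quad\text{subject to}\quad x\in P:=\{x\in S: h_i(x)\ge0,\ 1\le i\le m\}. \tag{P}$$

Here $S$ is an $n$-simplex, the $h_i$ are affine, $\dim P=n$, and $f$ is concave on $S$. Most such methods converge only in the limit (see [HoTu93]). The algorithms of Ban [TaBa85] and Nast [Na96] are finite because they subdivide along the constraints themselves.

Nast settled the case of one cutting plane. His triangulation has the fewest simplices among all simplicial partitions of $P$, and this number can be as large as $M=\binom n{\lfloor n/2\rfloor}$. Nevertheless, its simplices correspond to the paths of a graph with $O(n^2)$ arcs [Na96, Figure 1]. For $m$ cuts he iterated the construction and bounded the number of simplices by $1+M+\dots+M^m$; his proof counts only the constraints that cut $S$. He left open whether such growth occurs and how the next cut should be selected. He also observed that the method computes many more vertices than $P$ has.

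Our main question is whether the small graph is peculiar to one cut. The usual way to share work among simplices is to cone a vertex over the opposite facets and store each face once, as in [BrIc21]. The resulting graph is controlled by the number of faces, which is always exponential in $n$. We know of no earlier subexponential bound valid for every fixed $m$. Signed decompositions can be short [La91], but they are not partitions.

We prove the following, where $m\ge1$ and $N=n+1+m$.

- Every $n$-polytope with at most $N$ facets has a face-to-face triangulation without new vertices that is described by a graph with $N^{O(m^2\log N)}$ arcs (Theorem 6). No assumption on degeneracy or on the size of the data is needed.
- It has a cover by simplices that is described by a circuit of size $N^{O(m)}$ (Theorem 9).
- For $m<n$, cutting $S$ by one constraint at a time can require $2^{m(n-m)}/\binom nm$ simplices under every selection rule (Theorem 13). If the first violated constraint is always selected, it can require $(2^n/(4n))^{m-1}$ simplices for all $n\ge2$ and all $m$ (Theorem 14).

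We do not obtain a polynomial bound for triangulations. Also, the first two results concern the representation of partitions and covers. They do not solve (P) faster than vertex enumeration.

Section 2 splits an arbitrary polytope relative to a hyperplane. Section 3 builds the short descriptions. Section 4 contains the lower bounds for finite concave minimization, and Section 5 treats simplex splines.

## 2. Subdivision of Polytopes Relative to a Cutting Plane

If a hyperplane avoids the vertices of a simplex, the simplex is the join of one face on either side. We extend this to arbitrary polytopes, at the price of using several joins.

Let $A$ be a real matrix with columns $a_1,\dots,a_N$. For $I\subseteq[N]:=\{1,\dots,N\}$ and a vector $b$, put

$$Q_b(I):=\{z\in\mathbb R^N: z\ge0,\ Az=b,\ \operatorname{supp}z\subseteq I\},\qquad C(I):=Q_0(I).$$

DEFINITION 1. An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. A vector $c\in\mathbb R^N$ is *generic* if $c^Tz\ne0$ for all elementary vectors $z$. A *basis of* $I$ is a set $B\subseteq I$ whose columns form a basis of $W_I:=\operatorname{span}\{a_i:i\in I\}$.

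There are finitely many elementary vectors up to scaling, so almost every $c$ is generic. Fix a generic $c$. For a basis $B$ of $I$, let $\lambda_B\in W_I$ solve $\lambda_B^Ta_i=c_i$ for $i\in B$, and define

$$I_B^+:=\{i\in I:c_i\ge\lambda_B^Ta_i\},\qquad I_B^-:=\{i\in I:c_i\le\lambda_B^Ta_i\}.$$

LEMMA 2. *We have $I_B^+\cap I_B^-=B$, and the spans of $C(I_B^+)$ and $C(I_B^-)$ meet only in $0$. The form $c^Tz$ is positive on $C(I_B^+)\setminus\{0\}$ and negative on $C(I_B^-)\setminus\{0\}$.*

*Proof.* For $i\in I\setminus B$, the kernel vector $z$ supported in $B\cup\{i\}$ with $z_i=1$ is elementary. Hence $c_i-\lambda_B^Ta_i=c^Tz\ne0$, which gives the first claim. A vector in both spans is a kernel vector supported in $B$, so it is zero.

For $z\in C(I_B^+)$ we have $c^Tz=\sum_i(c_i-\lambda_B^Ta_i)z_i\ge0$. Equality forces $\operatorname{supp}z\subseteq B$ and thus $z=0$. The other cone is treated in the same way. □

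Fix $\alpha\in(0,1)$. For $z\in Q_b([N])$ consider the linear program

$$\max\{c^Ty: Ay=\alpha b,\ 0\le y\le z\}. \tag{1}$$

It is bounded, and $y=\alpha z$ is feasible.

PROPOSITION 3. *Program (1) has a unique solution $z^+$. Put $z^-:=z-z^+$ and let $I\supseteq\operatorname{supp}z$. Then:*

*(i) Some basis $B$ of $I$ satisfies $z^+\in\alpha Q_b(I_B^+)$ and $z^-\in(1-\alpha)Q_b(I_B^-)$.*

*(ii) If $B$ is any basis of $I$ and $z=y+w$ with $y\in\alpha Q_b(I_B^+)$ and $w\in(1-\alpha)Q_b(I_B^-)$, then $y=z^+$.*

*Proof.* Every feasible $y$ and every $\lambda\in W_I$ satisfy

$$c^Ty=\alpha\lambda^Tb+\sum_{i\in I}(c_i-\lambda^Ta_i)y_i\ \le\ \alpha\lambda^Tb+\sum_{i\in I}\max\{c_i-\lambda^Ta_i,0\}\,z_i=:D(\lambda).$$

For $\lambda=\lambda_B$, equality holds exactly when

$$\operatorname{supp}y\subseteq I_B^+\quad\text{and}\quad\operatorname{supp}(z-y)\subseteq I_B^-. \tag{2}$$

By duality, $\min D$ is the value of (1). The function $D$ is affine on each closed cell of the arrangement of the hyperplanes $\lambda^Ta_i=c_i$ in $W_I$. These cells are pointed, so the minimum is attained at a vertex, that is, at some $\lambda_B$.

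For this $B$, all optimal solutions satisfy (2). Two of them differ by a kernel vector supported in $B$, so they coincide. This proves uniqueness and (i). In (ii), $y$ is feasible and satisfies (2), so it is optimal. □

REMARK. For $b=0$ the number $\alpha$ is irrelevant, and $C(I)$ is the union of the direct sums $C(I_B^-)+C(I_B^+)$. The geometry is classical. Decomposing a polytope by bending it along a hyperplane goes back to Goodman and Pach [GoPa88], and for $b\ne0$ the cells form a mixed subdivision as in [Be92] and [FuSt97]. What we exploit is that the cells are indexed by bases, so there are few of them when $A$ has few rows.

## 3. Subdivisions with Short Descriptions

Let $P$ be an $n$-polytope given by $N=n+1+m$ inequalities, $m\ge1$. Passing to slack variables identifies the cone over $P$ with $C:=C([N])$ for an $m\times N$ matrix $A$ of rank $m$. Then $P=\{z\in C:e^Tz=1\}$ for a suitable vector $e$. The faces of $C$ are the cones $C(I)$. By the *vertices* of such a face we mean the vertices of $P$ that it contains.

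The vertex set $V$ of $P$ has at most $\binom N{m+1}$ elements. Every $I$ has at most $\binom Nm$ bases, because one fixed set of columns extends all of them to bases of $[N]$.

### 3.1. Triangulations

DEFINITION 4. Let $G$ be an acyclic directed graph with one source and one sink, whose arcs are labelled by points. A *path* always runs from source to sink. We say that $G$ *describes* a family of simplices if taking the set of labels is a bijection from the paths onto the vertex sets of these simplices.

Choose a generic $c$ that takes distinct values on $V$, and sort $V$ by these values. Halve the sorted list repeatedly. This yields a binary tree of *blocks* of depth $\lceil\log_2|V|\rceil$, in which each block $X$ with $|X|>1$ has a lower half $X^-$ and an upper half $X^+$.

For each such block choose $c_X=c-t_Xe$, negative on $X^-$ and positive on $X^+$. By avoiding finitely many values of $t_X$, we make $c_X$ generic.

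Let $F=C(I)\ne\{0\}$ be a face whose vertices all lie in the block $X$.

**Algorithm 1 (construction of $G(F,X)$):**

1. If $|X|=1$, return one arc labelled by the vertex of $F$.
2. Using $c_X$, list without repetition the pairs $(F^-,F^+)=(C(I_B^-),C(I_B^+))$, where $B$ is a basis of $I$ and $\dim F^-+\dim F^+=\dim F$.
3. For each pair, connect $G(F^-,X^-)$ and $G(F^+,X^+)$ in series, omitting a factor whose face is $\{0\}$.
4. Connect the resulting graphs in parallel and return the result.

By Lemma 2, the vertices of $F^\pm$ lie in $X^\pm$, so the recursion is well defined.

We also define coefficients $\kappa^X(z)\in\mathbb R^X$ for $z\in F$. If $X=\{v\}$, then $z=\kappa^X(z)v$. Otherwise put

$$\kappa^X(z):=\bigl(\kappa^{X^-}(z^-),\ \kappa^{X^+}(z^+)\bigr),$$

where $z^\pm$ come from (1) with $b=0$ and objective $c_X$. Since (1) does not involve $I$, the vector $\kappa^X(z)$ does not depend on $F$.

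LEMMA 5. *The graph $G(F,X)$ has the following properties.*

*(a) Every path carries $\dim F$ distinct vertices of $F$.*

*(b) The cones spanned by the paths cover $F$.*

*(c) If $z=\sum t_vv$ is a nonnegative combination of the labels of a path, then $\kappa^X(z)=t$, where $t$ is extended by zeros. In particular, these labels are linearly independent.*

*(d) Different paths have different label sets.*

*Proof.* We use induction on $|X|$. The case $|X|=1$ is clear, and (a) follows from Step 2.

By Proposition 3(i), the sums $C(I_B^-)+C(I_B^+)$ cover $F$. They are closed and finite in number, so those of full dimension suffice. By Lemma 2 these are the sums listed in Step 2. The induction hypothesis gives (b).

For (c), write $z=w+y$, where $w\in F^-$ and $y\in F^+$ are the contributions of the two parts of the path. Proposition 3(ii) gives $w=z^-$ and $y=z^+$, and the induction hypothesis applies. A linear dependence among the labels would give some point two different nonnegative representations, which is now impossible.

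Finally, $F^\pm$ is the intersection of $C$ with the span of the labels lying in $X^\pm$. So the label set determines the pair in Step 2, and (d) follows by induction. □

THEOREM 6. *Let $P$ be an $n$-polytope with at most $N=n+1+m$ facets, $m\ge1$, and vertex set $V$. Then $P$ has a face-to-face triangulation with vertices in $V$ that is described by a graph with at most*

$$|V|\binom Nm^{\lceil\log_2|V|\rceil}=N^{O(m^2\log N)}$$

*arcs.*

*Proof.* Take $G(C,V)$. By Lemma 5 its paths give distinct $n$-simplices whose union is $P$. Suppose that $z$ lies in two of them. Both barycentric representations of $z$ equal $\kappa^V(z)$, so $z$ lies in the convex hull of their common vertices. Thus any two simplices meet in a common face.

Let $a(X)$ be the largest number of arcs of a graph $G(F,X)$. Then $a(X)=1$ for $|X|=1$, and otherwise

$$a(X)\le\binom Nm\bigl(a(X^-)+a(X^+)\bigr).$$

This gives the first bound. The second follows from $|V|\le N^{m+1}$. □

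### 3.2. Covers

A finite minimization method needs only a cover of $P$ by feasible simplices. For covers we reach polynomial size, using a more general kind of description.

DEFINITION 7. A *join circuit* is a sequence of families of finite point sets. Each family is either $\{\{v\}\}$ for a point $v$, the union of two earlier families, or their *join* $\{U\cup U':U\in\mathcal F,\ U'\in\mathcal F'\}$. The size of the circuit is the length of the sequence, and its output is the last family.

Put $r:=6(m+2)$. Let $\mathcal I$ consist of the subsets of $[N]$ that are unions of at most $r$ intervals. Then $|\mathcal I|\le(N+1)^{2r}$.

The next lemma is proved in Appendix A. The idea of splitting a zero sum while keeping few intervals comes from work on the word problem of $\mathbb Z^m$ ([Ho18], [GeMeSa20]).

LEMMA 8. *Let $I\in\mathcal I$ with $\dim C(I)\ge2$, and let $z\in C(I)$. Then $z\in C(I')+C(I'')$ for proper subsets $I',I''\in\mathcal I$ of $I$ such that the spans of $C(I')$ and $C(I'')$ meet only in $0$.*

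THEOREM 9. *For $P$ as in Theorem 6, there is a join circuit of size $N^{O(m)}$ whose output consists of subsets of $V$ that are the vertex sets of $n$-simplices covering $P$.*

*Proof.* For each $I\in\mathcal I$ with $C(I)\ne\{0\}$ we build, by induction on $|I|$, a family $\mathcal F_I$ of bases of $\operatorname{span}C(I)$. They will consist of vertices of $C(I)$, and their cones will cover $C(I)$.

If $C(I)$ is a ray, take its vertex. Otherwise consider all proper subsets $I',I''\in\mathcal I$ of $I$ with

$$\operatorname{span}C(I)=\operatorname{span}C(I')\oplus\operatorname{span}C(I'').$$

Let $\mathcal F_I$ be the union of the corresponding joins of $\mathcal F_{I'}$ and $\mathcal F_{I''}$, omitting a factor whose cone is $\{0\}$. The covering property follows from Lemma 8, since sums of lower dimension can again be discarded. The output is $\mathcal F_{[N]}$, and the size is $O(|\mathcal I|^3)$. □

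REMARKS:

(a) The bound of Theorem 6 is $2^{o(n)}$ whenever $m=o(\sqrt n/\log n)$. The number of simplices can be forced to be exponential already for $m=1$ [Na96, Theorem 13].

(b) The exponent in Theorem 9 has the right order. A product of $m+1$ simplices with $N$ facets in total can have at least $\lfloor N/(m+1)\rfloor^{m+1}$ vertices, and each must occur in the circuit.

## 4. The Worst Case of Finite Concave Minimization

We return to (P) and use barycentric coordinates. Thus $S=\{x\in\mathbb R^{n+1}:x\ge0,\ \sum x_i=1\}$, and the $h_i$ are linear forms. Interiors are taken in the affine hull of $S$.

### 4.1. The Class of Algorithms

Let $f^\star$ be the optimal value. For an $n$-simplex $\sigma\subseteq S$, let $\mu(\sigma)$ be the minimum over $\sigma\cap P$ of the affine function that agrees with $f$ at the vertices of $\sigma$.

DEFINITION 10. A *cut-and-triangulate algorithm* starts with $S$ and applies two operations until no simplex is left.

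- It may delete $\sigma$ if $\sigma\cap\operatorname{int}P=\emptyset$ or $\mu(\sigma)\ge f^\star$.
- It may select a constraint $h_j$ violated at a vertex of $\sigma$ and replace $\sigma$ by $n$-simplices, its *children*, that cover $\sigma\cap\{h_j\ge0\}$ and use only vertices of this polytope.

All choices may depend on the whole problem. The *depth* of a simplex is the number of its ancestors.

Algorithm 2 of [Na96], started at $S$, belongs to this class with either of its two lower bounds and any selection rule. Indeed, both bounds are at most $\mu$, and every upper bound is at least $f^\star$.

We need the unimodularity that also underlies [Ha91] and [Na96, Proposition 12].

LEMMA 11. *Let $U$ be a basis of a lattice $\Lambda$. Let $g$ be a linear form with $g(U)=\{1,-1\}$, and put $U^\pm:=\{u\in U:g(u)=\pm1\}$ and $E:=\{u+v:u\in U^+,\ v\in U^-\}$.*

*(a) Any $|U|$ independent vectors of $U^+\cup E$ form a basis of $\Lambda$.*

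*(b) Any $|U|-1$ independent vectors of $E$ form a basis of $\Lambda\cap\ker g$.*

*Proof.* In the basis $U$, the vectors of $U^+\cup E$ are unit vectors and columns of the incidence matrix of a bipartite graph. Together they form a totally unimodular matrix, which gives (a). For (b), add one vector of $U^+$ and apply (a). □

Note that $E$ generates the extreme rays of $\operatorname{cone}(U)\cap\ker g$, and $U^+\cup E$ generates those of $\operatorname{cone}(U)\cap\{g\ge0\}$.

### 4.2. Arbitrary Selection Rules

Let $1\le m<n$ and $d:=n-m$. Divide the $n+1$ coordinates into groups $0,\dots,m$ of sizes $d_j+1$, where $d_j\ge0$ and $\sum d_j=d$. Let $X_j$ be the sum of the coordinates in group $j$. Define

$$g_k:=X_k-(X_{k+1}+\dots+X_m)\quad(0\le k<m),$$

$$L_k:=\{g_0=\dots=g_{k-1}=0\}\quad(0\le k\le m).$$

A *point of level* $k$ is a nonnegative integer point of $L_k$ with $X_k+\dots+X_m=1$. Its coordinate sum is $2^k$. For $k<m$, the form $g_k$ takes exactly the values $\pm1$ on these points, and the sum of two points of opposite sign has level $k+1$. The points of level $m$ are the integer points of

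$$R:=\{x\ge0:X_j=\nu_j,\ 0\le j\le m\},\qquad \nu_j:=2^{m-1-j}\ \ (j<m),\quad \nu_m:=1.$$

A *frame of level* $k$ is a basis of $\mathbb Z^{n+1}\cap L_k$ consisting of points of level $k$. For $k<m$, every frame contains both signs of $g_k$. Otherwise $g_k$ would equal $X_k+\dots+X_m$, or its negative, on all of $L_k$.

For a small $\varepsilon>0$, the constraints of our problem are

$$h_i:=\sum_{k=0}^{m-1}(i\varepsilon)^kg_k,\qquad 1\le i\le m.$$

They are independent and vanish together exactly on $L_m$, which meets $\operatorname{int}S$. Hence $\dim P=n$.

This choice makes the order of the cuts immaterial. Let $I\subset[m]$ with $|I|=k$, let $j\notin I$, and put $H_I:=\{h_i=0,\ i\in I\}$. Let $h_{I,j}$ be the divided difference of the polynomial $t\mapsto\sum_l t^lg_l$ at the nodes $i\varepsilon$, $i\in I\cup\{j\}$. Then

$$h_{I,j}=g_k+O(\varepsilon),\quad\text{and on }H_I\text{ the form }h_{I,j}\text{ is a nonzero multiple of }h_j. \tag{3}$$

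Here and below, the constants in $O(\varepsilon)$ depend only on $n$ and $m$.

A simplex $\sigma$ of depth $k$ arises from a set $I$ of $k$ distinct constraints, and $\sigma\cap H_I$ is a face of $\sigma$. Call $S$ *critical*. Call a child $\sigma$ of a critical simplex *critical* if its face $\sigma\cap H_I$ has dimension $n-k$.

PROPOSITION 12. *For small $\varepsilon$, one can assign to every critical simplex $\sigma$ of depth $k$ a frame $U_\sigma$ of level $k$ with the following properties.*

*(i) The vertices of $\sigma\cap H_I$ are positive multiples of vectors $\tilde u=u+O(\varepsilon)$, $u\in U_\sigma$.*

*(ii) Each $h_j$ with $j\notin I$ is nonzero at all these vertices and takes both signs on them.*

*(iii) If $\sigma$ is subdivided, the cones spanned by the frames of its critical children cover $\operatorname{cone}(U_\sigma)\cap L_{k+1}$.*

*Proof.* For $S$ take the unit vectors. Suppose that (i) holds for $\sigma$, and let $j\notin I$. By (3),

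$$h_{I,j}(\tilde u)=g_k(u)+O(\varepsilon)=\pm1+O(\varepsilon),$$

which proves (ii).

Define a linear isomorphism $\Phi:L_k\to H_I$ by $\Phi(u):=\tilde u/|h_{I,j}(\tilde u)|$ for $u\in U_\sigma$. Then $\Phi(u)=u+O(\varepsilon)$ and $h_{I,j}\circ\Phi=g_k$. So $\Phi$ maps $\operatorname{cone}(U_\sigma)\cap L_{k+1}$ onto the cone over

$$\tau:=\sigma\cap H_{I\cup\{j\}}.$$

Thus $\dim\tau=n-k-1$. The vertices of $\tau$ are positive multiples of the vectors $\Phi(u+v)=u+v+O(\varepsilon)$, where $u,v\in U_\sigma$ have opposite signs.

Now let $\sigma$ be cut by $h_j$. Since $\tau$ is a face of $\sigma\cap\{h_j\ge0\}$, a critical child meets $\tau$ in the convex hull of $n-k$ independent vertices of $\tau$. By Lemma 11(b), the corresponding sums $u+v$ form a frame of level $k+1$. We assign it to the child, which then satisfies (i).

The children cover $\tau$, and those meeting it in full dimension suffice. Applying $\Phi^{-1}$ gives (iii). □

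THEOREM 13. *Let $1\le m<n$. There is a problem (P) with a strictly concave quadratic objective on which every cut-and-triangulate algorithm generates at least*

$$2^{m(n-m)}\Big/\binom nm$$

*simplices. Together they have at least $2^{m(n-m)}/n!$ different vertices.*

*Proof.* Use the constraints above, and first take $f:=\sum_i(h_i-\delta h_i^2)$, where $\delta>0$ and $\delta h_i\le1$ on $S$. Then $f\ge0$ on $P$ and $f=0$ on $S\cap L_m$, so $f^\star=0$.

We claim that a critical simplex $\sigma$ of depth less than $m$ cannot be deleted. Imagine cutting it by all unused constraints. By Proposition 12 this produces a critical simplex of depth $m$. That simplex lies in $\sigma\cap P$ and meets $L_m$. Hence $\sigma$ meets $\operatorname{int}P$ and contains a point $x\in L_m$.

Write $x=\sum t_vv$ in terms of the vertices of $\sigma\cap H_I$. None of them lies in $L_m$, by Proposition 12(ii). Therefore

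$$\mu(\sigma)\le\sum_vt_vf(v)=\sum_ih_i(x)-\delta\sum_vt_v\sum_ih_i(v)^2<0=f^\star,$$

which proves the claim. The set of simplices that can arise at all is finite and independent of $f$. So the inequalities $\mu(\sigma)<f^\star$ persist when a small multiple of $-\|x\|^2$ is added to $f$.

By Proposition 12(iii), the frames of the generated critical simplices of depth $m$ have convex hulls covering $R$. Each hull is a unimodular lattice simplex. The polytope $R$ is a product of dilated simplices, with normalized volume

$$W=d!\prod_{j=0}^m\frac{\nu_j^{d_j}}{d_j!}.$$

Hence at least $W$ simplices are generated. The sum of $W$ over the $\binom nm$ choices of $(d_0,\dots,d_m)$ is $(\sum\nu_j)^d=2^{md}$. The choice with the largest $W$ gives the first bound.

Every integer point of $R$ lies in one of the unimodular simplices and is therefore one of its vertices. For small $\varepsilon$, different integer points correspond to different generated vertices. Their number is

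$$\prod_j\binom{\nu_j+d_j}{d_j}\ \ge\ \frac W{d!}\ \ge\ \frac{2^{md}}{n!}.\qquad\square$$

### 4.3. A Fixed Order of the Constraints

When the order is prescribed, the restriction $m<n$ can be dropped. The sequence of bases below is that of the Arnoux–Rauzy algorithm [ArRa91].

THEOREM 14. *Let $2\le k\le n$ and $m\ge1$. There is a problem (P), with piecewise linear objective and possibly redundant constraints, on which every cut-and-triangulate algorithm that selects the first violated constraint generates at least*

$$(2-2^{1-k})^{(m-1)(n+1-k)}$$

*simplices. For $k=\lceil\log_2n\rceil+1$ this is at least $(2^n/(4n))^{m-1}$.*

*Proof.* Divide the coordinates into $k$ groups of sizes $d_j+1$, where $\sum d_j=d:=n+1-k$. Let $X(x)\in\mathbb R^k$ be the vector of group sums.

Start with the unit vectors $r_1,\dots,r_k$ of $\mathbb Z^k$. In step $t=1,\dots,m$, take the index $l\equiv t\pmod k$. Let $h_t$ be the linear form in $X$ that equals $1$ at $r_l$ and $-1$ at the other $r_j$. Then replace $r_j$ by $r_j+r_l$ for all $j\ne l$. By induction, the first $t$ constraints say that $X$ lies in the cone of the current basis.

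By Lemma 11(a) and induction, the cone over a simplex of depth $t$ is spanned by a basis of $\mathbb Z^{n+1}$ whose images under $X$ are among the current $r_j$. All $k$ of these occur, since $X$ is onto. So for $t<m$ the first violated constraint is $h_{t+1}$.

Take $f:=\min\{0,h_1,\dots,h_m\}$, so that $f^\star=0$. A simplex of depth less than $m$ has an infeasible vertex. If it meets $\operatorname{int}P$, it has a feasible interior point, and hence $\mu<0$. Thus the generated simplices of depth $m$ cover $P$.

Let $\rho_j$ be the coordinate sums of the final $r_j$, and let $\rho:=\min\rho_j$. Relative to $S$, each simplex of depth $m$ has volume at most $\rho^{-d}\prod_j\rho_j^{-1}$.

For $x$ uniform in $S$, the vector $X$ has density

$$\frac{n!}{(k-1)!}\prod_j\frac{X_j^{d_j}}{d_j!}$$

relative to the uniform distribution on the standard $(k-1)$-simplex. The average of these densities over all choices of $(d_j)$ is $1$. The final cone occupies the fraction $\prod_j\rho_j^{-1}$ of that simplex. So for some choice of $(d_j)$, the relative volume of $P$ is at least $\prod_j\rho_j^{-1}$, and at least $\rho^d$ simplices are needed.

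Let $F_t$ be the coordinate sum of the vector $r_l$ used in step $t+1$. Then $\rho\ge F_{m-1}$. Moreover, $F_t=2^t$ for $t<k$, and $F_t=F_{t-1}+\dots+F_{t-k}$ afterwards. The number $\theta:=2-2^{1-k}$ satisfies $\theta^k\ge2^{k-1}$, and hence $\theta+\theta^{-k}\le2$. This is equivalent to $\theta^{-1}+\dots+\theta^{-k}\ge1$, so $F_t\ge\theta^t$ by induction.

For the last assertion, use $2^{n+1-k}\ge2^n/(2n)$ and $(1-2^{-k})^n\ge1/2$. □

REMARKS:

(a) For $m=o(n)$, both Theorem 13 and Nast's upper bound are $2^{(1-o(1))mn}$. In this range no selection rule improves the exponent.

(b) For $m=\lfloor n/2\rfloor$, Theorem 13 forces $2^{n^2/4-O(n\log n)}$ different vertices, although $P$ has only $2^{O(n)}$.

(c) Sharing cannot repair this, since every vertex must occur in any graph or circuit describing the generated simplices. For $m=\lceil2\log_2n\rceil$ there are at least $n^{(1-o(1))n}$ of them. Theorem 6 triangulates the same polytope by a graph with $2^{O(\log^4n)}$ arcs.

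(d) Theorem 14 with $k=2$ gives exponential growth in $m$ already in the plane.

## 5. Application to Simplex Splines

Let $p_1,\dots,p_q,\xi\in\mathbb R^s$, $q>s$, be in general position, meaning that no $s+1$ of them lie in a hyperplane. Put $a_i:=(p_i,1)$ and $b:=(\xi,1)$. For $I\subseteq[q]$ with $|I|=s+1+d$, define

$$T(I):=\frac{\operatorname{vol}_d\{z_{I\setminus B}:z\in Q_b(I)\}}{|\det A_B|}.$$

The underlying measure does not depend on the basis $B$ of $I$. The number $(|I|-1)!\,T(I)$ is the value at $\xi$ of the simplex spline with knots $p_i$, $i\in I$, normalized to have integral one.

Micchelli's recurrence [Mi80] states that

$$d\,T(I)=\sum_{i\in I}z_i\,T(I\setminus\{i\})\qquad\text{for } d\ge1,\ z\in Q_b(I). \tag{4}$$

It is free of cancellation [Gr88], but it branches $s+1$ ways for each knot removed. Its cost and the reuse of intermediate values are studied in [Gr87] and [FrVeWe00]. We know of no earlier subtraction-free scheme with a subexponential bound for every fixed $s$.

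Proposition 3 lets us halve the degree in one step. The following identity is an instance of the mixed-volume formulas of [Be92] and [FuSt97]. Its knot sets are those used to construct spline spaces in [Ne07] and [BCDF20].

PROPOSITION 15. *For data in general position, generic $c$ and $0\le k\le d$,*

$$\binom dk\,T(I)=\sum_{B:\ |I_B^+\setminus B|=k}|\det A_B|\;T(I_B^+)\,T(I_B^-). \tag{5}$$

*Proof.* By Proposition 3(i), the cells $K_B:=\alpha Q_b(I_B^+)+(1-\alpha)Q_b(I_B^-)$ cover $Q_b(I)$.

By general position, all vertices of a nonempty $Q_b(J)$ are nondegenerate, so its relative interior points have support $J$. By Proposition 3(ii), almost every $z\in K_B$ therefore satisfies $\operatorname{supp}z^+\cap\operatorname{supp}z^-=B$. Hence different cells overlap in a null set.

In the coordinates $I\setminus B$, the cell $K_B$ is a Cartesian product. With $k_B:=|I_B^+\setminus B|$ we obtain

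$$T(I)=\sum_B\alpha^{k_B}(1-\alpha)^{d-k_B}\,|\det A_B|\,T(I_B^+)\,T(I_B^-)$$

for all $\alpha\in(0,1)$. Now compare coefficients in the basis $\alpha^k(1-\alpha)^{d-k}$. □

COROLLARY 16. *For data in general position, an $s$-variate simplex spline with $q$ knots can be evaluated by $q^{O(s\log q)}$ additions, multiplications and divisions of nonnegative numbers. The inputs are integer constants and the absolute values of the maximal minors of $(a_1,\dots,a_q,b)$. The terms are selected by sign tests on the data.*

*Proof.* For $d\ge2$ apply (5) with $k=\lfloor d/2\rfloor$. This makes at most $2\binom q{s+1}$ recursive calls, and the depth is at most $\lceil\log_2q\rceil$.

If $Q_b(I)$ is empty, then $T(I)=0$. Otherwise, for $d=1$ use (4) at a vertex $z$, whose nonzero coordinates are ratios of the given minors. For $d=0$ we have $T(I)=1/|\det A_I|$. □

EXAMPLE 17. Take $s=1$, the knots $0,1,2,3$ (indexed by their values), $\xi=3/2$ and $c_i=p_i^2$. For $k=1$ the bases in (5) are $\{0,2\}$ and $\{1,3\}$, so

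$$2\,T(0123)=2\,T(023)\,T(012)+2\,T(013)\,T(123).$$

All four values on the right equal $1/4$. Hence $T(0123)=1/8$, and the spline value is $3!/8=3/4$, the maximum of the quadratic cardinal B-spline.

## Appendix

### A. Proof of Lemma 8

First let $|I|\le2m+4$. Then all subsets of $I$ belong to $\mathcal I$. Choose a vertex $v$ of $C(I)$, and subtract from $z$ the largest multiple of $v$ that keeps it nonnegative. The remainder lies in $C(I\setminus\{i\})$ for some $i\in\operatorname{supp}v$. Take $I'=\operatorname{supp}v$ and $I''=I\setminus\{i\}$. The set $I'$ is proper because $C(I')$ is a ray, and the spans meet only in $0$ because $v_i>0$.

Now let $|I|>2m+4$. We use the Hobby–Rice theorem [HoRi65]: for any $l$ integrable functions on an interval, there is a function with values $\pm1$ and at most $l$ sign changes that is orthogonal to all of them.

Represent the elements of $I$, in increasing order, by consecutive unit intervals. Call $i\in I$ a *start* if $i-1\notin I$. Apply the theorem to the $m+2$ step functions given by the coordinates of $z_ia_i$, the constant $1$, and the indicator of the starts. Let $\theta_i$ be the length of the part of the $i$-th interval that has positive sign. Since $Az=0$,

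$$\sum_{i\in I}\theta_iz_ia_i=0,\qquad \sum_{i\in I}\theta_i=\frac{|I|}2,\qquad \sum_{i\text{ a start}}\theta_i\le\frac r2.$$

The set $J:=\{i:0<\theta_i<1\}$ has at most $m+2$ elements.

While the vectors $z_ia_i$ with fractional $\theta_i$ are dependent, move those $\theta_i$ along a dependence until one becomes $0$ or $1$. This preserves the first equation and changes only entries in $J$. With the final values, put

$$I':=\{i\in I:\theta_i>0\},\qquad I'':=\{i\in I:\theta_i<1\}.$$

Then $(\theta_iz_i)_i\in C(I')$ and $((1-\theta_i)z_i)_i\in C(I'')$. The columns in $I'\cap I''$ are independent, so the two spans meet only in $0$. Also $|I'|\le|I|/2+m+2<|I|$.

It remains to count the $i\in I'$ with $i-1\notin I'$. At most $2(m+2)$ of them have $i\in J$ or $i-1\in J$. Each of the others is either a start with original value $\theta_i=1$, or has a sign change at the left end of its interval. The total is at most $2(m+2)+r/2+(m+2)=r$. Hence $I'\in\mathcal I$. The same arguments with $1-\theta$ apply to $I''$. □
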